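# The Approximation Threshold of the Bounded-Ratio Cost-Distance Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cost-distance Steiner tree minimizes the sum of its edge costs and the weighted delays from a root to the terminals. An instance has *ratio* $\rho$ if the quotients of edge delay and edge cost differ by at most a factor $\rho$. Khazraei and Held gave an $O(\sqrt\rho)$-approximation for such instances. We show that the true dependence on $\rho$ is doubly logarithmic.

For every fixed $\rho\ge16$, we give a deterministic polynomial-time algorithm with approximation factor $\ln\ln\rho-\ln\ln\ln\rho+O(1)$. Its running time is exponential in $\rho$. For every sufficiently large fixed $\rho$, a factor of $\ln\ln\rho-O(\ln\ln\ln\rho)$ is NP-hard to achieve, even if all vertices other than the root are terminals. Thus, unless P = NP, the approximation threshold is $(1-o(1))\ln\ln\rho$.

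As an application, we compute fractional delay-constrained Steiner netlists whose length is within a doubly logarithmic factor of the optimum. They exceed the cycle time by a factor that tends to one as $\rho$ grows.

## 1 Introduction

An instance of the *cost-distance Steiner tree problem* [19] consists of a connected graph $G$ with edge costs $c$ and edge delays $d$, a root $r$, and terminals $T\subseteq V(G)\setminus\{r\}$ with weights $w\ge0$. For a subgraph $F$, let $d_F(v)$ be the minimum delay of an $r$-$v$-path in $F$. We seek a tree $A$ containing $T\cup\{r\}$ that minimizes $C(A)+D(A)$, where

$$C(A):=c(E(A)),\qquad D(A):=\sum_{t\in T}w(t)\,d_A(t)$$

are its *connection cost* and its *delay cost*. It suffices to construct a connected subgraph, because passing to a shortest path tree with respect to $d$ increases neither term. We abbreviate $c(E(F))$ and $d(E(F))$ by $c(F)$ and $d(F)$.

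Meyerson, Munagala, and Plotkin [19] gave an $O(\log|T|)$-approximation. It was derandomized in [6] and accelerated in [15]. The flow relaxation used in [6] has integrality gap $\Omega(\log|T|)$ [11]. Chuzhoy, Gupta, Naor, and Sinha [7] proved $\Omega(\log\log n)$-hardness on $n$-vertex graphs unless NP $\subseteq$ DTIME$(n^{O(\log\log\log n)})$. In the *uniform* case, where $d$ is proportional to $c$, the factor 2.39 of Khazraei and Held [16] was lowered to 2.05 [10] and then to 2.041 [21].

Khazraei and Held also introduced the *bounded-ratio* problem, which lies between these two cases. An instance has *ratio* $\rho$ if $c>0$ and, for some $\theta>0$,

$$\theta c(e)\le d(e)\le\rho\,\theta c(e)\qquad(e\in E(G)).$$

This models chips whose routing layers differ in speed and cost. Given a $\beta$-approximation for Steiner trees, their algorithm achieves the factor

$$\tfrac12\Big(\beta+1+\sqrt{(\beta-1)^2+4\beta\rho}\Big)=O(\sqrt\rho).$$

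They concluded that the hardness in [7] needs an unbounded ratio. This raises a quantitative question: *how fast must the approximation factor grow with $\rho$?* We know of no earlier bound in terms of $\rho$ below $O(\sqrt\rho)$, and of no lower bound that is stated in terms of $\rho$.

### 1.1 Our Contribution

For fixed $\rho$, we determine the answer including its leading constant. All constants hidden in our $O$-notation are absolute.

Our main algorithm runs in time $2^{O(\rho(\ln\ln\rho)^2)}$ times a polynomial in the input size. For $\rho\ge16$, it finds a tree $A$ that satisfies, for every Steiner tree $A^*$,

$$C(A)+D(A)\le\big(\ln\ln\rho-\ln\ln\ln\rho+O(1)\big)\,C(A^*)+\Big(1+O\big(\tfrac1{\ln\ln\rho}\big)\Big)D(A^*).$$

Conversely, approximation within $\ln\ln\rho-O(\ln\ln\ln\rho)$ is NP-hard for all sufficiently large fixed $\rho$. We have not optimized the additive constant, and for small $\rho$ the bound of [16] is better than ours.

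The double logarithm arises as follows. We solve a linear program over small rooted trees and group the terminals by the magnitude of their fractional delay. Up to a small error, each edge is needed by only $h=O(\ln\rho/\ln\ln\rho)$ groups. This gives a backup solution whose connection cost is about $h$ times the fractional one and which can be bought *one terminal at a time*. If we sample the fractional solution with intensity $\ln h+O(1)$, each terminal needs its share of the backup with probability only $O(1/h)$.

Several tools are borrowed. Restricting to small components goes back to Borchers and Du [3], and filtering to Lin and Vitter [17]. Gaining a logarithm by replacing parts of a known solution is the idea behind Zelikovsky's relative greedy algorithm [24] and the rounding of Byrka et al. [4]. Our lower bound follows the design of Chuzhoy et al. [7], in which sets become paths and elements become terminals at nested scales. We make its parameters constant, bound its ratio, and track the leading constant. The new algorithmic ingredient is the delay-controlled backup solution.

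Section 2 contains the hardness result. In Section 3, we show that repeating the clustering of [16] gives a randomized $O(\log 2\rho)$-approximation whose running time is polynomial for all $\rho$. The main algorithm is presented in Section 4 and applied to netlists in Section 5.

## 2 Hardness for a fixed ratio

**Theorem 1.** *There is a constant $\kappa$ such that, for every sufficiently large fixed $\rho$, it is NP-hard to approximate the cost-distance Steiner tree problem with ratio $\rho$ within $\ln\ln\rho-\kappa\ln\ln\ln\rho$. This holds even if $V(G)=T\cup\{r\}$.*

We need set cover instances whose elements can be colored with few colors. The next lemma is a variant of Trevisan's bounded-size version [23] of Feige's theorem [9]. We include a proof because the coloring also requires small element frequencies. Pairwise independence is used as in [20].

**Lemma 1.** *For every sufficiently large integer $H$ there is $\lambda=\ln H-O(\ln\ln H)$, with $\lambda\le\ln H$, for which the following problem is NP-hard. We are given a set system $(U,\mathcal S)$, an integer $N$ with $|U|,|\mathcal S|\le HN$, and a coloring $U\to\{1,\dots,H\}$ such that no set contains two elements of the same color. We must distinguish the case that $N$ sets cover $U$ from the case that every cover has more than $\lambda N$ sets.*

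*Proof.* We use the following consequence of the PCP theorem [2] and parallel repetition [22]; see [9, Section 2]. There is $\eta>0$ such that the following problem is NP-hard for each fixed $\nu\ge1$. The input is a simple bipartite graph with sides $X$ and $Y$ of degrees $3^\nu$ and $5^\nu$, label sets $\Sigma_X$ and $\Sigma_Y$ of sizes $7^\nu$ and $2^\nu$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge. A labeling satisfies $e=\{x,y\}$ if $\pi_e$ maps the label of $x$ to that of $y$. The task is to distinguish whether all edges can be satisfied or at most a $2^{-\eta\nu}$ fraction.

Let $q:=\lceil\ln H\rceil$, and take the least $\nu$ with $2^{-\eta\nu}<q^{-7}$ and $5^\nu\ge q$. Put

$$m:=\Big\lfloor\frac{H}{q\,525^\nu}\Big\rfloor,\qquad \Lambda:=\ln m-\ln(2^\nu q)-1,\qquad\lambda:=\Lambda-1.$$

Then $\nu=O(\ln q)$, $\Lambda=\ln H-O(\ln\ln H)$, and $\Lambda\le q-1$.

For each $\psi\in\Sigma_Y$, partition $\{1,\dots,m\}$ into parts $Z_{\psi,1},\dots,Z_{\psi,q}$, placing the elements independently and uniformly. Consider a family of fewer than $q\Lambda$ parts with at most one part for each $\psi$. It misses a given element with probability at least $(1-1/q)^{q\Lambda}\ge e^{-\Lambda-1}$. So it covers all elements with probability at most $\exp(-me^{-\Lambda-1})=\exp(-2^\nu q)$. There are at most $(q+1)^{2^\nu}$ such families. Hence we can fix partitions for which every cover by fewer than $q\Lambda$ parts contains $Z_{\psi,i}$ and $Z_{\psi,j}$ for some $\psi$ and $i\ne j$.

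Identify the edges at each $y\in Y$ with the field $\mathbb F$ of order $5^\nu$, and fix distinct $z_1,\dots,z_q\in\mathbb F$. For every $(y,f,f')\in Y\times\mathbb F^2$, the universe $U$ contains a *block*, which is a copy of $\{1,\dots,m\}$. The block has edges $e_i:=f+f'z_i$ at $y$, with ends $x_i\in X$, for $i=1,\dots,q$. For $x\in X$ and $\phi\in\Sigma_X$, the set $S(x,\phi)$ contains the part $Z_{\pi_{e_i}(\phi),i}$ of a block whenever $x_i=x$. Put $N:=|X|$.

We have $|U|=15^\nu mN\le HN$ and $|\mathcal S|=7^\nu N\le HN$. Each set has at most $75^\nu m$ elements, and each element lies in at most $q7^\nu$ sets. So each element shares a set with fewer than $H$ others, and a greedy coloring needs at most $H$ colors. A labeling that satisfies all edges gives a cover with $N$ sets.

Now suppose that at most a $2^{-\eta\nu}$ fraction of the edges can be satisfied, but some cover has at most $\lambda N$ sets. Let $L(x)$ consist of the labels $\phi$ for which the cover uses $S(x,\phi)$. In a random block, every $x_i$ is uniform in $X$. By Markov's inequality, $\sum_i|L(x_i)|<q\Lambda\le q^2$ holds with probability at least $1/\Lambda\ge1/q$. In such a block there are $i\ne j$ and labels in $L(x_i)$ and $L(x_j)$ with equal images under $\pi_{e_i}$ and $\pi_{e_j}$.

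Label each $x$ uniformly from $L(x)$, or arbitrarily if $L(x)$ is empty. In a random block, the images then agree for some pair $i\ne j$ with probability at least $q^{-5}$. (If $x_i=x_j$, then $e_i=e_j$ and they always agree.)

On the other hand, fix a labeling of $X$, and let $p_{y\psi}$ be the fraction of edges at $y$ with image $\psi$. For $i\ne j$, the edges $e_i$ and $e_j$ are independent and uniform at $y$. They agree with probability

$$\mathbb E_y\sum_\psi p_{y\psi}^2\le\mathbb E_y\max_\psi p_{y\psi}\le2^{-\eta\nu}<q^{-7}.$$

There are fewer than $q^2$ pairs, a contradiction. □

*Proof of Theorem 1.* Take an instance from Lemma 1. We may assume that every element lies in some set. Put $M:=H^2$ and $\xi:=M^{-H-1}$. A *position* is a multiple of $M^{-H}$ in $[0,1]$. Its *level* is the least $j\ge0$ for which it is a multiple of $M^{-j}$. The graph $G$ has three parts.

- For each $S\in\mathcal S$, a path $P_S$ has a vertex $(S,p)$ at every position $p$, in increasing order, with $(S,0)=r$. Its edges have cost $M^{-H}$ and delay $\xi$. Each edge lies *over* the interval between its two positions.
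- For each element $u$ of color $j$ and each position $p$ of level $j$, there is a vertex $(u,p)$ of weight $M^{-2j-1}$. It is joined to every $(S,p)$ with $u\in S$ by a *link of level $j$*.
- A hub vertex is joined to all path vertices, including $r$, by links of level $H+1$.

A link of level $j$ has cost $\xi$ and delay $M^j$. All remaining weights are zero, and $T:=V(G)\setminus\{r\}$. The quotients $d/c$ lie between $M^{-1}$ and $M^{2H+2}$, so the instance has ratio $H^{4H+6}$. For fixed $H$ it has polynomial size.

Suppose that $N$ sets cover $U$. Take their paths, link each $(u,p)$ to one of them, and attach all remaining path vertices to $r$ through the hub. This uses at most $|T|\le3HNM^H$ links, so the connection cost is at most $N+3N/H$. An element of color $j$ has at most $M^j$ vertices, each with delay at most $2M^j$. Thus the delay cost is at most $2|U|/M\le2N/H$, and the optimum is at most $(1+5/H)N$.

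Conversely, let $A$ be any spanning tree, and fix an element $u$ of color $j$. Call $(u,p)$ *slow* if its root path contains a link of level greater than $j$. A slow vertex contributes at least $M^{-j}$ to $D(A)$. Let $s_u$ be the number of slow vertices of $u$.

A *$j$-interval* is an interval between consecutive multiples of $M^{-j}$ in $[0,1]$. Call it *broken* if, for every $S\ni u$, some edge of $P_S$ over it is missing from $A$. We claim that at most $M^{j-1}+s_u$ of the $j$-intervals are broken.

Let $I$ and $I'$ be broken $j$-intervals in the same $(j-1)$-interval, with $I$ to the left of $I'$. Let $p$ be the right end of $I$ and $p'$ the left end of $I'$. Form a vertex set $W$ as follows. For each $S\ni u$, include the piece of $P_S$ between a missing edge over $I$ and a missing edge over $I'$. Also include all vertices of $u$ with positions in $[p,p']$.

All neighbors of these vertices of $u$ belong to $W$. Every path vertex in $W$ has a position of level at least $j$, and those of level exactly $j$ lie in $[p,p']$. Since $u$ is the only element of color $j$ in each $S\ni u$, no link of level at most $j$ leaves $W$. No path edge of $A$ leaves $W$ either. As $r\notin W$, the vertex $(u,p)$ is slow. So within each $(j-1)$-interval, every broken $j$-interval except the last ends at a slow vertex. This proves the claim.

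Choose $y\in[0,1]$ uniformly, and select every set $S$ whose edge over $y$ belongs to $A$. In expectation, at most $C(A)$ sets are selected. If $u$ remains uncovered, then $y$ lies in a broken interval. This has probability at most $1/M+s_uM^{-j}$. Adding one set per uncovered element yields a cover of expected size at most

$$C(A)+D(A)+|U|/M\le C(A)+D(A)+N/H.$$

If every cover has more than $\lambda N$ sets, the optimum therefore exceeds $(\lambda-1/H)N$.

For large $H$, the gap between the two cases is at least $\lambda-1$. Given $\rho$, choose the largest $H$ with $H^{4H+6}\le\rho$. Then $\ln H=\ln\ln\rho-\ln\ln\ln\rho-O(1)$, and the theorem follows. □

## 3 A logarithmic factor from repeated clustering

From now on, we divide $d$ by $\rho\theta$ and multiply $w$ by $\rho\theta$. This leaves the objective unchanged and gives

$$d(e)\le c(e)\le\rho\,d(e)\qquad(e\in E(G)).\tag{1}$$

We use the clustering step of Khazraei and Held. It makes a tree binary, with the terminals at its leaves, and cuts off subtrees of weight more than $\mu$ from the bottom up.

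**Proposition 1** ([16, Section 4]). *Given $\mu>0$ and a tree containing $r$ and weighted terminals, one can partition the terminals in polynomial time into clusters that lie in pairwise edge-disjoint subtrees. One cluster, possibly empty, has weight at most $\mu$, and its subtree contains $r$. Every other cluster has weight in $(\mu,2\mu]$ or is a single terminal of weight more than $\mu$.*

In [16] this step is applied once. Applying it at every weight scale, in the spirit of [13, 19], already improves on $O(\sqrt\rho)$.

**Proposition 2.** *There is a randomized algorithm with expected approximation factor $8\lceil\log_2\rho\rceil+10$ whose running time is polynomial even if $\rho$ is part of the input.*

*Proof.* Perform rounds $i=0,\dots,\lceil\log_2\rho\rceil$. In round $i$, buy a 2-approximate Steiner tree [18] for $r$ and the current terminals with respect to $c+2^id$, and cluster it with $\mu=2^i$. Move the weight of the root cluster to $r$. In every other cluster, move all weight to one terminal, drawn proportionally to weight. These terminals enter the next round. Each edge carries weight at most $2^{i+1}$, so the round costs at most twice the $(c+2^id)$-length of its tree.

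Let $A^*$ be optimum. The expected weight of a terminal never increases. In round $i\ge1$, all current terminals have weight more than $2^{i-1}$. Their root paths in $A^*$ thus form a tree of expected $(c+2^id)$-length at most $C(A^*)+2D(A^*)$. In round 0, the length of $A^*$ is at most $2C(A^*)$ by (1). So each round costs at most $8\,\mathrm{OPT}$ in expectation.

Finally, all remaining weights exceed $\rho$. By (1), connecting these terminals to $r$ along fastest paths costs at most $2D(A^*)$ in expectation. □

## 4 A doubly logarithmic approximation

We may round $\rho$ up, so assume that it is an integer with $\rho\ge16$. Define

$$K:=\big\lceil(\ln\rho)^{1/4}\big\rceil,\qquad h:=\lceil\log_K\rho\rceil+2,\qquad\tau:=\lceil\ln(16h)\rceil.$$

Let $\gamma_0:=\rho$ and $\gamma_{s+1}:=\lceil\ln(2\gamma_s)\rceil+1$. This sequence decreases while $\gamma_s\ge5$, and $\gamma_{s+1}\le\log_2\gamma_s$ when $\gamma_s$ is large. Hence the first index $s^*$ with $\gamma_{s^*}\le4$ is at most $\log^*\rho+O(1)$. Put

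$$\sigma:=2^{s^*+2},\qquad a:=\frac{\tau K}{K-1}+1,\qquad b:=1+\frac{\sigma K^2+24}{16h},\qquad k:=2\rho\lceil a\rceil^2.$$

We have $K\ge2$, $h=\Theta(\ln\rho/\ln\ln\rho)$, and $\sigma=O(\ln\ln\rho)$. Therefore

$$a=\ln\ln\rho-\ln\ln\ln\rho+O(1),\qquad b=1+O\Big(\frac{(\ln\ln\rho)^2}{\sqrt{\ln\rho}}\Big).\tag{2}$$

> **Algorithm 1: Bounded-Ratio Cost-Distance Steiner Tree Approximation**
>
> **Input:** An instance satisfying (1).
> **Output:** A Steiner tree for $T\cup\{r\}$.
>
> 1. Buy a 2-approximate minimum cost Steiner tree $A_0$, and a fastest root path for each terminal of weight at least $k$.
> 2. Round the other weights along $A_0$ to a set $Q$ of sinks of weight one. Set the costs of the edges of $A_0$ to zero.
> 3. Compute an optimum fractional cover of $Q$ by rooted trees that serve at most $k$ sinks each.
> 4. Group the sinks into classes by their fractional delay, and compute a backup tree for each class.
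> 5. Buy a sample of the trees in the fractional cover. For each sink that it misses, buy one path of the backup tree of its class.
> 6. Return a shortest path tree with respect to $d$ in the union of everything bought.

We explain Steps 1 and 2 in the proof of Theorem 2. They produce a *unit instance*: a graph with $d>0$ and $0\le c\le\rho d$, together with a set $Q$ of sinks of weight one. Sinks are located at vertices other than $r$, and several may share a vertex. Lemmas 2–6 concern unit instances.

### 4.1 Fractional covers

A *column* $(S,B)$ consists of a nonempty set $S\subseteq Q$ and a tree $B$ in $G$ containing $r$ and $S$. A *fractional cover* assigns values $x_i\ge0$ to columns $(S_i,B_i)$ such that $\sum_{i:t\in S_i}x_i=1$ for every $t\in Q$. We write

$$C_x:=\sum_ix_i\,c(B_i),\qquad \ell(t):=\sum_{i:t\in S_i}x_i\,d_{B_i}(t)>0,\qquad D_x:=\sum_{t\in Q}\ell(t).$$

**Lemma 2.** *In time $2^{O(k)}$ times a polynomial, one can compute a fractional cover with polynomial support such that, for every tree $A$ containing $r$ and $Q$,*

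$$aC_x+bD_x\le a\,C(A)+(b+1/a)\,D(A).$$

*Proof.* We minimize $aC_x+bD_x$ over all fractional covers whose columns have $|S|\le k$.

To bound the optimum, apply Proposition 1 to $A$ with $\mu=k/2$. Every cluster has at most $k$ sinks, and every cluster except the root cluster has more than $k/2$. Extend the subtree of each such cluster $S$ by the path in $A$ from its top vertex $v$ to $r$. This path costs at most

$$\rho\,d_A(v)\le\frac{2\rho}{k}\sum_{t\in S}d_A(t).$$

We obtain a cover with $D_x=D(A)$ and $C_x\le C(A)+(2\rho/k)D(A)$. Since $2a\rho/k\le1/a$, this gives the stated bound.

By the ellipsoid method [12], it suffices to separate the dual. Given $\pi\in\mathbb Q^Q$, we must minimize

$$a\,c(B)+b\sum_{t\in S}d_B(t)-\pi(S)\tag{3}$$

over columns with $|S|\le k$. By color coding [1], we can construct $2^{O(k)}\log(2|Q|)$ colorings $Q\to\{1,\dots,k\}$ such that every set of at most $k$ sinks has distinct colors in one of them. For each coloring, we use a recursion of Dreyfus–Wagner type [8] over vertices and nonempty color sets $J$:

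$$\begin{aligned}
g(u,\{i\})&:=\min\{-\pi_t: t\text{ is located at }u\text{ and has color }i\},\\
g(u,J)&:=\min_{\emptyset\ne J'\subsetneq J}\big(f(u,J')+f(u,J\setminus J')\big)\qquad(|J|\ge2),\\
f(v,J)&:=\min_u\big(\operatorname{dist}_{ac+b|J|d}(v,u)+g(u,J)\big).
\end{aligned}$$

A finite value $f(r,J)$ describes $|J|$ distinct sinks and a union of paths connecting them to $r$. A shortest path tree in this union gives a column whose value (3) is at most $f(r,J)$. Conversely, a column whose sinks have distinct colors, forming the set $J$, has value at least $f(r,J)$. This follows by splitting its sinks recursively at their lowest common ancestor. Thus the recursion finds the minimum of (3). □

### 4.2 Backup trees

Fix a fractional cover $x$. Say that column $i$ *serves* $t$ if $t\in S_i$ and $d_{B_i}(t)\le K\ell(t)$. Put $y_i:=x_iK/(K-1)\le2x_i$. By Markov's inequality,

$$\sum_{i\text{ serves }t}y_i\ge1\qquad(t\in Q).\tag{4}$$

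For $j\in\mathbb Z$, define the class $Q_j$ and its delay bound $\Delta_j$ by

$$Q_j:=\{t:K^j\le\ell(t)<K^{j+1}\},\qquad\Delta_j:=K^{j+2}.$$

Only nonempty classes are considered. A sink of $Q_j$ has delay at most $\Delta_j$ in every column that serves it.

Let $B_{ij}\subseteq B_i$ be the union of the root paths of those sinks in $Q_j$ that column $i$ serves. The *budget* of class $j$ is

$$Y_j:=\sum_iy_i\,c(B_{ij})+\sum_{t\in Q_j}\ell(t).$$

The number of classes is not bounded in terms of $\rho$. The next lemma shows that their total budget is nevertheless small.

**Lemma 3.** $\sum_jY_j\le2hC_x+3D_x$.

*Proof.* Fix a column $i$ and an edge $e$ of $B_i$. Let $z>0$ be the delay in $B_i$ from $r$ to the far end of $e$. If $e\in B_{ij}$, then $e$ lies on the root path of a served sink $t\in Q_j$, so $\ell(t)\ge z/K$.

The interval $[z/K,\rho z)$ meets at most $h$ of the intervals $[K^j,K^{j+1})$. For any other $j$ with $e\in B_{ij}$, the sink $t$ satisfies $\ell(t)\ge\rho z$, and we charge $c(e)$ to $t$.

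The edges charged to $t$ lie on an initial segment of its root path of delay at most $\ell(t)/\rho$. So they cost at most $\ell(t)$ in total. Hence

$$\sum_jc(B_{ij})\le h\,c(B_i)+\sum_{t\in S_i}\ell(t).$$

Multiplying by $y_i\le2x_i$ and summing over $i$ gives $2hC_x+2D_x$. The second terms of the budgets add up to $D_x$. □

Next we divide a tree into shares that can be bought separately. Let $R$ be a tree containing $r$ and $Q_j$. List the sinks of $Q_j$ as $t_1,\dots,t_n$ in depth-first order, and put $t_0:=r$. The *patch* $P(t_s)$ is the path in $R$ from $t_s$ to $t_{s-1}$.

**Lemma 4.** *The patches have total cost at most $2c(R)$. Suppose that all sinks of $Q_j$ have delay at most $\Gamma$ in $R$, and that the sinks of a subset $Q'\subseteq Q_j$ have delay at most $\Delta_j$ in a subgraph $F$. After adding the patches of $Q_j\setminus Q'$ to $F$, every sink of $Q_j$ has delay at most $2\Gamma+\Delta_j$.*

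*Proof.* The patches are consecutive portions of a depth-first traversal, which uses each edge twice.

For $t_s\notin Q'$, take the largest $s'<s$ such that $s'=0$ or $t_{s'}\in Q'$. The patches of $t_{s'+1},\dots,t_s$ are all added. They form a walk in $R$, so they contain the unique $t_{s'}$-$t_s$-path of $R$. This path has delay at most $2\Gamma$, and $t_{s'}$ has delay at most $\Delta_j$. □

The delay bound does not depend on how many consecutive patches are used. This allows us to iterate.

**Lemma 5.** *For each class $Q_j$, one can compute in polynomial time a tree $R_j$ with $c(R_j)\le4Y_j$ in which every sink of $Q_j$ has delay at most $(2^{s^*+1}-1)\Delta_j$.*

*Proof.* For $s=0,\dots,s^*$, we construct a tree of cost at most $\gamma_sY_j$ with sink delays at most $(2^{s+1}-1)\Delta_j$.

For $s=0$, connect each sink $t$ by a fastest path in $G$. It has delay at most $\ell(t)\le\Delta_j$ and cost at most $\rho\ell(t)$. The total cost is at most $\rho Y_j=\gamma_0Y_j$.

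Given the tree for $s$, put $\tau_s:=\lceil\ln(2\gamma_s)\rceil$. Select each $B_{ij}$ independently with probability $\min\{1,\tau_sy_i\}$. For every sink of $Q_j$ that no selected column serves, add its patch in the current tree. By (4), this happens to each sink with probability at most $e^{-\tau_s}$. The expected cost is at most

$$\tau_sY_j+e^{-\tau_s}\cdot2\gamma_sY_j\le\gamma_{s+1}Y_j.$$

By Lemma 4, for every outcome the delays are at most

$$2(2^{s+1}-1)\Delta_j+\Delta_j=(2^{s+2}-1)\Delta_j.$$

The probability that a sink is missed is an explicit product. The method of conditional expectations therefore finds an outcome meeting the cost bound. Take a shortest path tree in the resulting subgraph. □

### 4.3 Sampling and analysis

**Lemma 6.** *Given a fractional cover $x$, one can compute in polynomial time a tree $A$ containing $r$ and $Q$ with $C(A)+D(A)\le aC_x+bD_x$.*

*Proof.* Select each column $i$ independently with probability $\min\{1,\tau y_i\}$, and buy its whole tree $B_i$. Call a sink *missed* if no selected column serves it. For each missed sink $t\in Q_j$, buy its patch in $R_j$. By (4), a sink is missed with probability at most $e^{-\tau}\le1/(16h)$.

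By Lemmas 3–5, all patches together cost at most $8\sum_jY_j\le16hC_x+24D_x$. So the expected connection cost is at most

$$\frac{\tau K}{K-1}C_x+\frac{16hC_x+24D_x}{16h}=aC_x+\frac{24}{16h}D_x.\tag{5}$$

By Lemmas 4 and 5, a missed sink $t\in Q_j$ has delay at most $\sigma\Delta_j\le\sigma K^2\ell(t)$. Set $\delta(t):=\sigma K^2\ell(t)$ if $t$ is missed. Otherwise, let $\delta(t)$ be its least delay in a selected column that serves it. In both cases $\delta(t)$ bounds the delay of $t$.

Fix $t$, and let $X(z)\in[0,1]$ be the sum of the $x_i$ with $t\in S_i$ and $d_{B_i}(t)\le z$. Then $\int_0^\infty(1-X(z))\,dz=\ell(t)$. For $z\le K\ell(t)$, all these columns serve $t$. Convexity of the exponential function gives

$$\Pr[\delta(t)>z]\le e^{-\tau X(z)}\le1-X(z)+e^{-\tau}.$$

For $z>K\ell(t)$, the event $\delta(t)>z$ requires $t$ to be missed, so it has probability at most $e^{-\tau}$. Integrating up to $\sigma K^2\ell(t)$ yields

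$$\mathbb E[\delta(t)]\le\Big(1+\frac{\sigma K^2}{16h}\Big)\ell(t).$$

Summing over $t$ and adding (5) gives $aC_x+bD_x$.

We have bounded the expectation of the sum of the costs of the selected trees, the costs of the bought patches, and the values $\delta(t)$. After sorting the columns serving each sink by delay, all conditional expectations of this sum can be computed exactly. So the selection can be made deterministically. □

**Theorem 2.** *For instances of ratio $\rho\ge16$, Algorithm 1 can be implemented deterministically in time $2^{O(\rho(\ln\ln\rho)^2)}$ times a polynomial in the input size. Its output $A$ satisfies*

$$C(A)+D(A)\le a_\rho\,C(A^*)+b_\rho\,D(A^*)$$

*for every Steiner tree $A^*$, where*

$$a_\rho=\ln\ln\rho-\ln\ln\ln\rho+O(1),\qquad b_\rho=1+O(1/\ln\ln\rho).$$

*Proof.* Put $b_\rho:=b+1/a$ and $a_\rho:=a+4+2b_\rho$. The asymptotic forms follow from (2).

Call a terminal *heavy* if $w(t)\ge k$, and *light* otherwise. Write $D(A^*)=D^*_{\rm heavy}+D^*_{\rm light}$ accordingly. By (1), the cost of the fastest paths bought in Step 1 plus the delay cost of the heavy terminals is at most

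$$(1+\rho/k)D^*_{\rm heavy}\le b_\rho D^*_{\rm heavy}.$$

In Step 2, root $A_0$ at $r$ and let $W_v$ be the total light weight in the subtree of $v$. At each $v\ne r$, place

$$\lfloor W_v\rfloor-\sum_{u\text{ child of }v}\lfloor W_u\rfloor\ \ge\ 0$$

sinks. This creates at most $k|T|$ sinks, and the subtree of each $v\ne r$ contains exactly $\lfloor W_v\rfloor$ of them. (A related rounding is used in [21].) Let $v^-$ denote the parent of $v$. For every connected subgraph $F\supseteq A_0$, telescoping along the root paths of $A_0$ gives

$$\begin{aligned}
\Big|\sum_{t\text{ light}}w(t)d_F(t)-\sum_{t\in Q}d_F(t)\Big|
&=\Big|\sum_{v\in V(A_0)\setminus\{r\}}(W_v-\lfloor W_v\rfloor)\big(d_F(v)-d_F(v^-)\big)\Big|\\
&\le d(A_0)\le c(A_0).
\end{aligned}\tag{6}$$

The edges of $A_0$ are free in the unit instance. By (6), a shortest path tree in $A^*\cup A_0$ has connection cost at most $C(A^*)$ and delay cost at most $D^*_{\rm light}+c(A_0)$ in that instance. Lemmas 2 and 6 thus give a solution of the unit instance of value at most

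$$a\,C(A^*)+b_\rho\big(D^*_{\rm light}+c(A_0)\big).$$

Paying for $A_0$ adds $c(A_0)$. Returning to the original light weights adds at most another $c(A_0)$, by (6). Including the heavy terminals, we obtain

$$C(A)+D(A)\le a\,C(A^*)+(2+b_\rho)\,c(A_0)+b_\rho D(A^*).$$

The claim follows from $c(A_0)\le2C(A^*)$. The running time is dominated by Lemma 2, with $k=O(\rho(\ln\ln\rho)^2)$. □

Since $a_\rho\ge b_\rho$, Theorems 1 and 2 determine the threshold and the order of its second term.

**Corollary 1.** *Let $\alpha(\rho)$ be the infimum of the factors achievable in polynomial time for fixed ratio $\rho$. Unless P = NP, as $\rho\to\infty$,*

$$\alpha(\rho)=\ln\ln\rho-\Theta(\ln\ln\ln\rho).$$

*The same holds for the spanning case $V(G)=T\cup\{r\}$.*

Making Algorithm 1 polynomial in $\rho$ would have consequences for the unrestricted problem. Given arbitrary $c,d\ge0$ and unit weights, contract the edges with $c=d=0$. Then replace $(c,d)$ by $(c+d,\ d+c/|T|)$. The new instance has ratio $|T|$, and the objective of any tree whose non-root leaves are terminals changes by at most a factor two. Such an algorithm would thus give an $O(\log\log|T|)$-approximation for all unit-weight instances.

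## 5 Application: fractional Steiner netlists

Khazraei and Held [16] use cost-distance Steiner trees as an oracle for the *delay-constrained Steiner netlist problem*, following [14]. Each net $e$ has a root and a set of sinks in $G$. The nets are joined acyclically by gates with fixed nonnegative delays. Every signal path must have total delay at most the cycle time $\Delta$, and the total connection cost of all nets is to be minimized.

A *fractional solution* gives each net a convex combination of Steiner trees, with costs and delays averaged accordingly. For ratio $\rho$, the oracle of [16] loses a factor $O(\sqrt\rho)$ in both cost and cycle time. The two coefficients in Theorem 2 allow us to treat these quantities separately.

**Theorem 3.** *Fix $\rho\ge16$ and $\omega>0$. Suppose that $G$ has ratio $\rho$ and that some fractional solution of cost $L>0$ meets the cycle time $\Delta$. Then one can compute in polynomial time a fractional solution of cost at most $(1+\omega)a_\rho L$ that meets the cycle time $b_\rho\Delta$.*

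*Proof.* We use approximate separation as in [5]. Let $\mathcal P$ be the polytope of nonnegative root-to-sink delay vectors $(\delta_{e,t})$ that meet the cycle time $\Delta$. We can optimize over it using vertex potentials. Consider the linear program

$$\min\Big\{\sum_{e,A}x_{e,A}C(A):\ \sum_Ax_{e,A}=1,\ \ \sum_Ax_{e,A}d_A(t)\le b_\rho\delta_{e,t},\ \ x\ge0,\ \delta\in\mathcal P\Big\},$$

where $A$ ranges over the Steiner trees of net $e$. Its solutions meet the cycle time $b_\rho\Delta$. Its dual maximizes

$$\sum_ez_e-b_\rho\max_{\delta\in\mathcal P}w^\top\delta$$

over $z$ and $w\ge0$, subject to $z_e\le C(A)+D_w(A)$ for all $e$ and $A$. Here $D_w$ is the delay cost for the weights $w$.

For a target $Z$, run the ellipsoid method on the dual with the additional constraint that its objective is at least $Z$. At each query point, test this constraint and $w\ge0$. Then test, for each net, only the tree returned by Algorithm 1.

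If a point passes all tests, Theorem 2 gives $z_e\le a_\rho C(A)+b_\rho D_w(A)$ for all $e$ and $A$. Averaging over the assumed solution of cost $L$ shows that $Z\le a_\rho L$.

For $Z>a_\rho L$, the method therefore proves infeasibility using polynomially many trees. By duality, the primal program restricted to these trees has a solution of cost less than $Z$. Start with $Z=\min_f c(f)$, the least edge cost, which is at most $L$. Increase $Z$ by factors of $1+\omega$ until the method first proves infeasibility. At that point $Z\le(1+\omega)a_\rho L$. □

## 6 Conclusion

For fixed ratio $\rho$, and unless P = NP, the best polynomial-time approximation factor for cost-distance Steiner trees is $\ln\ln\rho-\Theta(\ln\ln\ln\rho)$, compared with the earlier upper bound of $O(\sqrt\rho)$. Both of our bounds come from the same count: an edge is relevant to about $\ln\rho/\ln\ln\rho$ delay scales, and the problem behaves like set cover with sets of that size.

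We have not determined the coefficient of the second term. For chip design, it would also be useful to reduce the additive constant and the running time for moderate values of $\rho$.
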